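# A Short Proof of the Necessary Condition for Minimizers of a Sum of Known and Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a known convex function is added to an unknown strongly convex function whose minimizer lies in a given compact set. Kuwaranancharoen and Sundaram gave a necessary condition for a point to minimize the sum. Their main theorem says that when the set is a ball, the condition need only be checked along one arc of its boundary. We give a short proof of this theorem, and of their theorem for general compact sets, from one construction: a ball through the candidate point that just touches the uncertainty set. The proof locates every optimal pair in their condition. The same viewpoint gives a closed-form membership test.

## I. Introduction

When part of an objective function is unknown, one can ask which points might still be its minimizer. Kuwaranancharoen and Sundaram [1] studied this question for a sum $f^k+f^u$, where $f^k$ is known and $f^u$ is only known to be strongly convex with minimizer in a compact set $\mathcal A$. Their necessary condition requires minimizing a quotient over $\mathcal A$. They reduce this search to the visible part of $\partial\mathcal A$ [1, Theorem 1] and, in their main result, to a geodesic arc when $\mathcal A$ is a ball [1, Theorem 2]. The proof of the second reduction changes coordinates and separates collinear from non-collinear configurations. It then compares each boundary point with a point of the arc, through further subcases and a connectedness argument.

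The same authors treat two unknown summands in [2], [3]. The closest later work is by Zamani, Glineur and Hendrickx [4], who use interpolation conditions and intersections of balls of gradients to describe the possible minimizers exactly when the minimizers of the unknown summands are given. Their Lemma 2.2 and Corollary 4.4 contain the inequality from which [1] starts, together with its converse. They do not address the reduction to an arc, and we know of no proof of that reduction besides the original.

In this paper, we examine only a point at which the quotient is smallest. The corresponding level set is a sphere touching $\mathcal A$. The general theorem follows because a chord of a sphere runs inside it. The main theorem follows because two balls touch on the segment joining their centers. No result of [1]–[4] is assumed.

Reading strong convexity as confining a minimizer to a ball is a standard idea; see, for example, [5], [6]. The connection between nearest points and visible points is studied in [7]. Our contribution is to use the touching ball to obtain both reductions.

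### An Example Scenario

In the setting that motivates [1], a learner holds one part of a training set, with loss $f^k$. The other part, with regularized loss $f^u$, is inaccessible, but its optimal parameter is known to within a distance $\epsilon_0$. The results below decide which parameters could be optimal for the whole training set.

## II. Notation and Preliminaries

### A. Sets

The closure and boundary of a set $\mathcal E$ are $\bar{\mathcal E}$ and $\partial\mathcal E$. The closed and open segments between $x$ and $y$ are $[x,y]$ and $(x,y)$. The open Euclidean ball with center $c$ and radius $r$ is $\mathcal B(c,r)$. Balls are strictly convex: if $x\ne y$ lie in $\bar{\mathcal B}(c,r)$, then $(x,y)\subset\mathcal B(c,r)$.

### B. Linear Algebra

For $x\neq y$, put $u(x,y)=(x-y)/\|x-y\|$. Angles between nonzero vectors obey the triangle inequality

$$\angle(v,w)\le\angle(v,x)+\angle(x,w).$$

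When $\angle(v,w)<\pi$, equality holds exactly when $x$ lies *between* $v$ and $w$, meaning that $x$ is a nonnegative combination of them.

### C. Convex Sets and Convex Functions

Let $\mathcal F$ be the class of convex functions $\mathbb R^n\to\mathbb R$. Their subdifferentials $\partial f(x)$ are nonempty and compact. For $\sigma>0$, a function $f\in\mathcal F$ is $\sigma$-strongly convex if

$$\langle g_x-g_y,x-y\rangle\ge\sigma\|x-y\|^2 \tag{1}$$

whenever $g_x\in\partial f(x)$ and $g_y\in\partial f(y)$. Those whose minimizer lies in $\mathcal A$ form the class $\mathcal S(\mathcal A,\sigma)$.

## III. Problem Statement

Fix $f^k\in\mathcal F$, $\sigma>0$ and a nonempty compact set $\mathcal A\subset\mathbb R^n$. The set of possible minimizers is

$$\mathcal M=\{x:\ \mathbf 0\in\partial f^k(x)+\partial f^u(x)\text{ for some }f^u\in\mathcal S(\mathcal A,\sigma)\}.$$

For a candidate point $x^*\notin\mathcal A$, the conditions of [1] concern the quotient

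$$\phi(x,g)=\frac{\langle g,u(x^*,x)\rangle}{\|x^*-x\|},\qquad x\ne x^*.$$

The problem is invariant under translation, so **in all arguments we take $x^*=\mathbf 0$**. Then $\phi(x,g)=-\langle g,x\rangle/\|x\|^2$.

## IV. Analysis for General $\mathcal A$

Define the visible boundary and the reduced search set by

$$\tilde{\mathcal A}=\{x\in\partial\mathcal A:\ (x^*,x)\cap\mathcal A=\emptyset\},$$

$$\mathcal X=\{(x,g)\in\tilde{\mathcal A}\times\partial f^k(x^*):\ \langle g,u(x^*,x)\rangle<0\}.$$

**Theorem 1** (cf. [1, Theorem 1]). *Let $x^*\notin\mathcal A$. If $x^*\in\mathcal M$, then*

$$\min_{(x,g)\in\mathcal A\times\partial f^k(x^*)}\phi(x,g)\le-\sigma. \tag{2}$$

*Whenever (2) holds, every minimizing pair lies in $\mathcal X$. Hence (2) is equivalent to $\min_{\mathcal X}\phi\le-\sigma$.*

*Proof.* The minimum in (2) exists by compactness. If $\mathbf 0\in\mathcal M$, there are $g\in\partial f^k(\mathbf 0)$ and $f^u\in\mathcal S(\mathcal A,\sigma)$ with $-g\in\partial f^u(\mathbf 0)$. Applying (1) at $\mathbf 0$ and at the minimizer $x_u^*\in\mathcal A$ of $f^u$ gives

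$$\langle g,x_u^*\rangle\ge\sigma\|x_u^*\|^2, \tag{3}$$

which implies (2).

Now let $(a,g)$ be any minimizing pair, with value $-\tau\le-\sigma$. Set

$$p=\frac{g}{2\tau},\qquad \mathcal D=\mathcal B(p,\|p\|).$$

The quantity

$$\|x-p\|^2-\|p\|^2=\frac{\|x\|^2}{\tau}\big(\tau+\phi(x,g)\big)$$

is nonnegative on $\mathcal A$ and vanishes at $a$. Therefore

$$\mathcal D\cap\mathcal A=\emptyset,\qquad \mathbf 0,\,a\in\partial\mathcal D. \tag{4}$$

The open chord from $\mathbf 0$ to $a$ lies in $\mathcal D$, so it misses $\mathcal A$. Its endpoint $a$ is thus in $\tilde{\mathcal A}$. Since $\phi(a,g)<0$, the pair lies in $\mathcal X$. ∎

## V. Analysis for the Case where $\mathcal A$ is a Ball

Let $\mathcal A=\bar{\mathcal B}(\bar x,\epsilon_0)$ with $\epsilon_0>0$, and let $x^*\notin\mathcal A$. Call $g$ *admissible* if it is not a nonnegative multiple of $x^*-\bar x$. For such $g$, the following objects are defined in [1]:

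- $z_1$ is the point of $\mathcal A$ nearest to $x^*$.
- $z_2$ is the point nearest to $x^*$ among those $x\in\partial\mathcal A$ that minimize $\angle(g,x-x^*)$.
- $\mathcal C_0(g)$ is the shortest path on $\partial\mathcal A$ from $z_1$ to $z_2$.

The search set is

$$\tilde{\mathcal X}=\{(x,g):\ g\in\partial f^k(x^*)\text{ admissible},\ x\in\mathcal C_0(g)\}.$$

Two observations unpack these definitions, with $x^*=\mathbf 0$.

**(i) The point $z_2$ lies between $g$ and $\bar x$.** A ray from $\mathbf 0$ meets $\mathcal A$ exactly when its angle with $\bar x$ is at most $\beta=\arcsin(\epsilon_0/\|\bar x\|)<\pi/2$. If $\angle(g,\bar x)\le\beta$, the ray of this kind closest in angle to $g$ is the ray through $g$. Otherwise, the triangle inequality gives $\angle(g,x)\ge\angle(g,\bar x)-\beta$ for $x\in\mathcal A$, with equality exactly on the ray between $g$ and $\bar x$ at angle $\beta$ from $\bar x$. So the closest ray is unique and lies between $g$ and $\bar x$, and $z_2$ is its first point in $\mathcal A$.

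**(ii) The arc is the radial projection of a segment.** Let $\Pi(y)=\bar x+\epsilon_0u(y,\bar x)$. This map sends a segment avoiding $\bar x$ onto the shorter great-circle arc between the images of its endpoints. Since $[\mathbf 0,z_2]$ meets $\mathcal A$ only at $z_2$, and $\Pi(\mathbf 0)=z_1$, we have $\mathcal C_0(g)=\Pi([\mathbf 0,z_2])$.

**Theorem 2** (cf. [1, Theorem 2]). *If $x^*\in\mathcal M\setminus\bar{\mathcal B}(\bar x,\epsilon_0)$, then*

$$\min_{(x,g)\in\tilde{\mathcal X}}\frac{\langle g,u(x^*,x)\rangle}{\|x^*-x\|}\le-\sigma. \tag{5}$$

*More precisely, whenever (2) holds, every minimizing pair in (2) lies in $\tilde{\mathcal X}$.*

*Proof.* By Theorem 1, it suffices to prove the last claim. Let $(a,g)$ be a minimizing pair, with $p$ and $\mathcal D$ as in (4). The vector $g$ is admissible, since both $g$ and $\bar x$ make acute angles with $a$.

By (4), $a$ is the point of the ball $\mathcal A$ nearest to the exterior point $p$. Hence $a\in[p,\bar x]$, and $\Pi$ maps all of $[p,a]$ to $a$.

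By (i), the ray from $\mathbf 0$ through $z_2$ meets $[p,\bar x]$. The definition of $z_2$ gives $\angle(p,z_2)\le\angle(p,a)$, so this ray contains a point $q$ of the subsegment $[p,a]$.

Both $\mathbf 0$ and $q$ lie in $\bar{\mathcal D}$. The open segment between them therefore lies in $\mathcal D$ and cannot contain $z_2\in\mathcal A$. Thus $q\in[\mathbf 0,z_2]$, and (ii) gives $a=\Pi(q)\in\mathcal C_0(g)$. ∎

**Remark 1.** The collinear configuration needs no separate argument. If $g$ is a positive multiple of $\bar x$, the ray contains all of $[p,a]$, and any $q$ on that segment works. This also covers $n=1$.

**Remark 2.** As in [1], compactness of $\partial f^k(x^*)$ serves only to attain the minimum over $g$. If $f^k$ may take the value $+\infty$, keep the vector $g$ from (3) and let $a$ minimize $\phi(\cdot,g)$ over $\mathcal A$. The same proofs give $\phi(a,g)\le-\sigma$ with $(a,g)\in\mathcal X$, and with $(a,g)\in\tilde{\mathcal X}$ in the ball case.

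## VI. Algorithm and Example

### A. Algorithm

The proofs above do not depend on this section. Using $\sigma$ in place of $\tau$ in the same construction gives a test that avoids the discretized search of [1, Algorithm 1]. The following statement is a geometric form of the nonsmooth case of [4, Lemma 2.2], for which we include a direct proof.

**Proposition 1.** *A point $x^*\in\mathbb R^n$ lies in $\mathcal M$ if and only if, for some $g\in\partial f^k(x^*)$,*

$$\operatorname{dist}\Big(x^*+\frac{g}{2\sigma},\,\mathcal A\Big)\le\frac{\|g\|}{2\sigma}. \tag{6}$$

*Proof.* With $x^*=\mathbf 0$, condition (6) says that $\langle g,a\rangle\ge\sigma\|a\|^2$ for some $a\in\mathcal A$. Necessity is (3), whose derivation did not use $x^*\notin\mathcal A$. Conversely, given such $a$ and $g$, let

$$f^u(x)=\frac\sigma2\|x-a\|^2+\max\{0,\langle\sigma a-g,x\rangle\}.$$

This function is $\sigma$-strongly convex, nonnegative and zero at $a$, so it belongs to $\mathcal S(\mathcal A,\sigma)$. It has the subgradient $-\sigma a+(\sigma a-g)=-g$ at $\mathbf 0$. Hence $\mathbf 0\in\mathcal M$. ∎

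In particular, (2) and (5) are also sufficient. When $\mathcal A$ is a ball and $f^k$ is differentiable, the algorithm is to compute $g=\nabla f^k(x^*)$ and accept $x^*$ exactly when

$$\|g+2\sigma(x^*-\bar x)\|\le\|g\|+2\sigma\epsilon_0. \tag{7}$$

### B. Example

The example computed numerically in [1] has $f^k(x)=\|x-b\|^2$ with $b=(2,0)$, and $\bar x=(0,0)$. By (7), its region of possible minimizers is exactly

$$\mathcal M=\{x\in\mathbb R^2:\ \|(1+\sigma)x-b\|\le\|x-b\|+\sigma\epsilon_0\}.$$

For $\epsilon_0<2$, this region meets the first coordinate axis in the interval from $-\epsilon_0$ to $(4+\sigma\epsilon_0)/(2+\sigma)$.

## VII. Conclusions

Both theorems of [1] follow from the fact that an optimal point of the quotient is a point of contact between $\mathcal A$ and a ball through $x^*$. Such a point is always visible from $x^*$. When $\mathcal A$ is a ball, it is also the radial projection of a point of $[x^*,z_2]$, and so it lies on the arc $\mathcal C_0$.
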